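# Sample Complexity of Policy Gradient with a Fixed Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods improve the policy at every update, but they consume many trajectories. We ask how much of this cost is due to safety and how much is unavoidable. We consider Gaussian policies with fixed variance and a mean that is linear in $m$ bounded features, in discounted Markov decision processes with bounded rewards. The goal is a policy whose gradient has norm at most $\epsilon$ and whose return is at most $\epsilon$ below the initial one. All rates are worst-case, ignore logarithms, and treat $m$ and the other problem constants as fixed. With monotone improvement, $\epsilon^{-3}$ trajectories are necessary and sufficient for every $m$. Without it, $\epsilon^{-2}$ trajectories suffice if and only if $m\le4$. For $m\ge13$, every learner needs $\epsilon^{-3}$ trajectories, and a simulator does not help. For $m\ge25$, this bound holds even when only a small gradient is required. The exact rate without monotonicity remains open for $5\le m\le12$.

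## 1 Introduction

Policy gradient methods are often used to tune a controller with a modest number of parameters on a physical system. Trajectories are then expensive, and an update that degrades the controller may be unacceptable. Pirotta, Restelli and Bascetta [1] addressed the second concern for Gaussian policies, by choosing the step size that maximizes a lower bound on the improvement. Their experiments exposed the first concern: with one parameter and 500,000 trajectories per update, learning stopped well before the optimum.

Later work adapted the batch size too [2, 3]. It takes on the order of $\epsilon^{-2}$ updates, with batches of order $\epsilon^{-2}$, to reach a gradient of norm $\epsilon$. Variance-reduced methods need $O(\epsilon^{-3})$ trajectories but do not guarantee improvement [4, 5]. Lower bounds of order $\epsilon^{-3}$ are known for stochastic gradient oracles in a dimension that grows with $1/\epsilon$ [6], and for black-box oracle models of policy optimization [7]. However, a trajectory reveals more than a gradient estimate, so oracle bounds do not settle the reinforcement-learning question. This point is made in [8], where an $\epsilon^{-2}$ bound is proved for global optimality under gradient domination.

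Fixed dimension has been studied for exact queries. There, one can trap a stationary point in a shrinking region [9, 10, 11], or sample at random before searching locally [12]. A recent preprint [13] finds dimension thresholds in that model, including one at four for randomized algorithms. The classical lower bounds hide a long ascending path [9, 12]. For noisy queries a bare path is not enough, because it soon stands high above its surroundings and can be followed with a few rough measurements per step.

In this paper, we study the number of trajectories needed for the policy class of [1] when the number of parameters is fixed. Section 3 determines the rate for monotone learners. Section 4 gives a faster, non-monotone method for at most five parameters. Section 5 contains our main result: thirteen parameters already force $\epsilon^{-3}$ samples, up to logarithms, for any learner that must return a stationary policy essentially no worse than the initial one. The proof surrounds a hidden path with nested plateaus that conceal it at every scale.

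## 2 Preliminaries

We consider Markov decision processes (MDPs) with continuous states, real actions, possibly random rewards in $[0,R]$, and discount factor $\gamma\in(0,1)$. The policy is
$$\pi_\theta(\cdot|s)=\mathcal N(\theta^\top\phi(s),\sigma^2),\qquad \theta\in\mathbb R^m,$$
where the known features satisfy $|\phi_i(s)|\le M$. The expected discounted return $J(\theta)$ lies in $[0,V]$, with $V=R/(1-\gamma)$.

A *trajectory* starts from the initial distribution and is stopped after each step with probability $1-\gamma$. Its total reward therefore has mean $J(\theta)$. A learner is given $\theta_0$. It adaptively selects $\theta_1,\theta_2,\dots$, observes one full trajectory for each, and returns $\theta_{\rm out}$.

We call $\theta$ an **$\epsilon$-solution** if
$$\|\nabla J(\theta)\|_2\le\epsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_0)-\epsilon .$$
Let $N_m(\epsilon)$ be the smallest budget of trajectories with which some learner returns an $\epsilon$-solution with probability at least $0.9$, for every MDP and feature map. Let $N_m^{\uparrow}(\epsilon)$ be the same quantity when success also requires
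$$J(\theta_0)\le J(\theta_1)\le J(\theta_2)\le\dots\le J(\theta_{\rm out}).$$
Throughout, $\epsilon$ is sufficiently small. Constants, including those written $C$, may depend on $m,\gamma,\sigma,M,R$. A tilde hides powers of $\log(1/\epsilon)$.

All our lower bounds use one family of MDPs. Fix $k\le m$ and a measurable $r:\mathbb R^k\to[0,1]$. The state records the actions taken so far, and at step $j\le k$ the feature vector is $Me_j$. Let $x$ be the vector of the first $k$ actions, divided by $\sigma$. Step $k$ pays $R$ with probability $r(x)$, after which the state is absorbing. All other rewards are zero. Then
$$J(\theta)=R\gamma^{k-1}\,\mathbb E\,r(M\theta_{1:k}/\sigma+\xi),\qquad \xi\sim\mathcal N(0,I_k).$$
After rescaling by constants and translating $r$, we may take
$$J(\theta)=\mathbb E\,r(\theta+\xi),\qquad\theta_0=0.\tag{1}$$
Only $r$ is unknown. A trajectory under any policy, or a call to a simulator at any state–action pair, yields at most one Bernoulli draw with mean $r(x)$. We call such a draw a *query* at $x$.

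## 3 Monotone Policy Search

One batch of trajectories describes the return on a whole ball, whose radius does not depend on the required accuracy.

**Lemma 3.1.** *Let $\rho^2=\sigma^2\log(1/\gamma)/(12mM^2)$, $0<\Delta\le V$ and $0<\delta\le1/2$. From $C\Delta^{-2}\log(1/\delta)$ trajectories of $\pi_\theta$, one can construct a smooth function $\widehat J$ such that, with probability at least $1-\delta$,*
$$|\widehat J(\theta')-J(\theta')|\le\Delta,\qquad\|\nabla\widehat J(\theta')-\nabla J(\theta')\|_2\le\Delta$$
*for all $\theta'$ with $\|\theta'-\theta\|_2\le\rho$.*

As in [1], we update by maximizing a lower bound on the gain. As in [14], the bound is based on importance sampling. With $\Delta=\epsilon/4$, set
$$\theta^+\in\arg\max_{\|\theta'-\theta\|_2\le\rho}\Big\{\widehat J(\theta')-\widehat J(\theta)-\tfrac\epsilon2\|\theta'-\theta\|_2\Big\}.\tag{2}$$
If $\theta^+$ is interior to the ball, we return it. Otherwise we repeat from $\theta^+$.

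**Theorem 3.2.** *For every $m\ge1$, update (2) gives $N_m^\uparrow(\epsilon)\le C\epsilon^{-3}\log(1/\epsilon)$.*

No rule for the step size, direction or batch size can improve this exponent. A monotone learner must take short steps, since a large drop may lie ahead. It must also measure carefully as it advances, since the slope may have reversed.

**Theorem 3.3.** *For every $m\ge1$, $N_m^\uparrow(\epsilon)\ge C^{-1}\epsilon^{-3}\log^{-3/2}(1/\epsilon)$.*

## 4 Policies with Few Parameters

A learner that may try worse policies can compare distant ones roughly and save accurate measurements for the end. Tile $\mathbb R^m$ by closed cubes of side $s=\min\{1,\rho/(2\sqrt m)\}$, indexed by $\mathbb Z^m$. Let $F(x)$ be the maximum of $J$ on cell $x$. By Lemma 3.1, estimating $F(x)$ within $\Delta$ costs $\widetilde O(\Delta^{-2})$ trajectories.

Cells $x,x'$ are neighbors if $\|x-x'\|_\infty=1$. A cell is an *$\eta$-local maximum* if no neighbor exceeds its value by more than $\eta$.

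Fix $\eta>0$. The procedure $\mathrm{Climb}_j(F,x)$ accepts any $F:\mathbb Z^m\to\mathbb R\cup\{-\infty\}$ with $F(x)$ finite. It returns a cell labelled *gain* or *stop*.

For $j=0$, it estimates $F$ within $\eta/4$ at $x$ and its neighbors. If a neighbor's estimate exceeds that of $x$ by at least $3\eta/2$, it returns that neighbor as a gain. Otherwise it stops at $x$.

For $j\ge1$, put
$$G(z)=F(z)-\eta\|z-x\|_\infty,\qquad B=\{z:\|z-x\|_\infty<2^j\},\qquad\Delta=2^j\eta/16 .$$
All estimates $\widehat G$ below have accuracy $\Delta$.

1. Estimate $G$ at $x$ and at $\lceil\sqrt{|B|}\log(1/\delta)\rceil$ uniform cells of $B$. Let $h$ be the largest estimate. If $h>\widehat G(x)+2\Delta$, let $x_1$ be the cell attaining it. Otherwise let $x_1=x$.
2. Let $y=\mathrm{Climb}_{j-1}(G,x_1)$. If $y$ is a stop, return it as a stop. Otherwise, if $y\notin B$, return it as a gain.
3. Search breadth-first from $y$, accepting the cells with $\widehat G>h+2\Delta$. If a cell outside $B$ is accepted, return it as a gain. Otherwise let $A$ be the accepted set.
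4. Let $z^*$ maximize $\widehat G$ on $A$. Let $G_A$ equal $G$ on $A$ and $-\infty$ elsewhere. Return $\mathrm{Climb}_{j-1}(G_A,z^*)$ as a stop.

Step 1 is the sampling idea of Aldous [12]. Under noise, it shows that few cells lie well above $h$, but it does not produce one of them. Step 2 finds such a cell at a finer scale, after which rough measurements are enough again.

**Lemma 4.1.** *Suppose that all estimates have their stated accuracy, and that each sample in Step 1 contains one of the $\lceil\sqrt{|B|}\rceil$ highest cells of $G$ in $B$. Then the output $y$ of $\mathrm{Climb}_j(F,x)$ satisfies $F(y)\ge F(x)$, and:*

- *a gain has $F(y)\ge F(x)+2^j\eta$ and $\|y-x\|_\infty\le2^{j+1}$;*
- *a stop is a $(j+2)\eta$-local maximum of $F$;*
- *the recursion makes at most $j+1$ calls at each level.*

A call at level $j$ makes about $2^{jm/2}$ estimates, each costing about $4^{-j}\eta^{-2}$. The two factors balance at $m=4$.

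**Theorem 4.2.** *For every $m$, $N_m(\epsilon)=\widetilde O(\epsilon^{-\max\{2,m/2\}})$ and $N_m(\epsilon)=\Omega(\epsilon^{-2})$. In particular, $N_m(\epsilon)=\widetilde\Theta(\epsilon^{-2})$ for $m\le4$.*

## 5 Lower Bounds for General Learners

We now construct a random landscape whose only stationary points lie near the end of a hidden path.

### 5.1 The nested landscape

Write $x=(t,z)\in\mathbb R\times\mathbb R^d$, with $d\ge2$, and let $|z|=\|z\|_\infty$. We call the coordinate $t$ "time", although it is unrelated to time in the MDP. Fix $K\ge2$, widths $w_1\ge100$ and $w_i\ge10w_{i-1}$, and integers $n_1=1$ and $n_2,\dots,n_K\ge2$.

The path is made of blocks. A level-0 block is empty. A level-$i$ block starting at position $c$ waits for 20 time units and then performs $n_i$ *stages*. In each stage, using independent draws, the path:

1. draws $U$ uniformly from $[-w_i/4,w_i/4]^d$ and moves to $c+U$ at constant velocity, in time $2w_i$;
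2. waits for a time $W$ drawn uniformly from $[w_i,2w_i]$;
3. performs a level-$(i-1)$ block;
4. waits for a time $3w_i-W$.

A level-$i$ block thus lasts $L_i=20+n_i(5w_i+L_{i-1})$, where $L_0=0$. The path $p(t)$ stays at $0$ until time 10, performs one level-$K$ block, and is constant afterwards. During a level-$i$ block, $|p-c|\le\sum_{j\le i}w_j/4\le0.3w_i$. It follows that $p$ is $1/2$-Lipschitz. Put $T=L_K$.

A block of level $i\ge1$, with time interval $[a,b]$ and starting position $c$, has the **room**
$$\{(t,z):t\le b,\ |z-c|\le\min(w_i,t-a)\}.$$
The **tube** is the set $\{-10\le t\le T,\ |z-p(t)|\le10\}$. The landscape $g$ is the maximum of the following pieces, each taken to be $-\infty$ outside its domain.

| Domain | Value |
|---|---|
| $\mathbb R^{d+1}$ | $g_0(x)=-\lVert x\rVert_1$ |
| a room starting at time $a$ | $2a-t$ |
| the tube | $t+10-\lvert z-p(t)\rvert$ |

The tube rises with time, while the floor of each room slopes back up to its entrance. The discontinuities of $g$ will be smoothed by the Gaussian policy.

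Let $\mathcal C(y)=\{x:\|x-y\|_\infty\le1\}$. A function $f$ is *ascending at $y$* if there is a vector $v$, with $\|v\|_\infty\le1$, such that $f(x+\alpha v)\ge f(x)+\alpha/4$ whenever $\alpha\ge0$ and both points lie in $\mathcal C(y)$.

**Lemma 5.1.** *The landscape $g$ is ascending at every $y$ with $\|y-(T,p(T))\|_\infty\ge5$.*

### 5.2 The cost of reaching the end

A **cut** is a level-1 block that does not lie in the last stage of any enclosing block. We index cuts by their stage numbers. A level-$i$ block contains at most $q_i=\prod_{j=2}^i(n_j-1)$ cuts, and there are $q_K$ cuts in total.

For a cut $\kappa$ starting at time $a$, let $\mathcal F_\kappa$ be generated by the draws made before time $a$. Define $g_\kappa$ by deleting the tube after time $a+20$, together with all rooms that start after time $a$. Then $g_\kappa$ is $\mathcal F_\kappa$-measurable. The visibility at $x$ of everything beyond the cut is
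$$I_\kappa(x)=\mathbb E\big[(g(x)-g_\kappa(x))^2\mid\mathcal F_\kappa\big].$$

**Lemma 5.2.** *For every realization of the path and every $x$, we have $\sum_\kappa I_\kappa(x)\le C\Lambda$, where*
$$\Lambda=1+\sum_{i=2}^KL_i^2\left[\frac{q_{i-1}}{w_{i-1}^d}+\frac{q_i}{w_i^d}\Big(1+\frac{w_{i-1}^dL_{i-1}}{w_i}\Big)\right].$$

A successful learner has to see beyond every cut, and the lemma limits how much one query can contribute to all cuts together. For $d=12$ and $w_i=w_{i-1}^2$, one can have nearly $T$ cuts with $\Lambda=O(\log\log T)$.

**Theorem 5.3.** *The following bounds hold. They also hold for learners that run arbitrary policies or call a simulator, with each trajectory or call counted as one sample.*

1. *If $m\ge5$, then $N_m(\epsilon)=\widetilde\Omega(\epsilon^{-25/12})$.*
2. *If $m\ge13$, then $N_m(\epsilon)=\widetilde\Omega(\epsilon^{-3})$.*
3. *If $m\ge25$, then $\widetilde\Omega(\epsilon^{-3})$ samples are needed even to find, with probability $0.9$, any $\theta$ with $\|\nabla J(\theta)\|_2\le\epsilon$.*

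Together with Theorems 3.2, 3.3 and 4.2, this gives the following.

**Corollary 5.4.** *We have $N_m(\epsilon)=\widetilde O(\epsilon^{-2})$ if and only if $m\le4$. The ratio $N_m^\uparrow(\epsilon)/N_m(\epsilon)$ is $\widetilde\Theta(1/\epsilon)$ for $m\le4$ and $\widetilde O(1)$ for $m\ge13$.*

## 6 Discussion

The table collects the exponents of $1/\epsilon$ for finding an $\epsilon$-solution.

| Parameters | Any learner | Monotone learner |
|---|---|---|
| 1 to 4 | $2$ | $3$ |
| 5 | between $25/12$ and $5/2$ | $3$ |
| 6 to 12 | between $25/12$ and $3$ | $3$ |
| 13 or more | $3$ | $3$ |

With one parameter, as in the experiments of [1], monotone improvement has a polynomial worst-case price. From thirteen parameters on, the price is at most polylogarithmic, and no critic, learned model or off-policy scheme can lower the exponent without further assumptions.

We have not determined the exponent for $5\le m\le12$, and we do not claim that 13 and 25 are the smallest possible values. The lower bounds for $m<25$ beyond $\epsilon^{-2}$ use the condition on the return. We count trajectories rather than computation, and our constants may be exponential in $m$. The joint dependence on $\epsilon$, $m$ and $\gamma$ is a natural next question.

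---

# Supplementary Material

The proofs follow the order of the main text. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the chain rule for $\mathrm{KL}$, and the bound
$$\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u'))\le\tfrac{16}{3}(u-u')^2\qquad\text{for }u'\in[\tfrac14,\tfrac34].\tag{3}$$

## A Monotone Policy Search

**Proof of Lemma 3.1.** Let a trajectory have length $H$, total reward $Y$, features $\phi_t$, and standardized action noises $\xi_t$. Put
$$S=\sigma^{-1}\sum_t\xi_t\phi_t,\qquad Q=\sigma^{-2}\sum_t\phi_t\phi_t^\top .$$
The likelihood ratio of $\pi_{\theta+u}$ to $\pi_\theta$ is $\omega(u)=\exp(u^\top S-u^\top Qu/2)$. Hence $X(u)=Y\omega(u)$ has mean $J(\theta+u)$.

We have $\omega(u)^4=\omega(4u)\exp(6u^\top Qu)$ and $\mathbb E[\omega(4u)\mid H]=1$. For $\|u\|_2\le\rho$, this gives
$$\mathbb E\,\omega(u)^4\le\mathbb E\,e^{6HmM^2\rho^2/\sigma^2}=\mathbb E\,\gamma^{-H/2}\le C .$$

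Each derivative of $X$ equals $Y\omega(u)$ times a polynomial in $u,S,Q$. Every moment of $Y$, $S$ and $Q$ is bounded by a constant, because $Y\le RH$, $\|Q\|\le CH$ and $\|S\|_2\le C\sum_t|\xi_t|$. By Cauchy–Schwarz, $\mathbb E\|X\|_{\mathcal H}^2\le C$, where $\mathcal H$ is the Sobolev Hilbert space $W^{m+2,2}$ of the ball. Since $m+2>m/2+1$, this space embeds continuously into $C^1$ of the closed ball. It therefore suffices to estimate $\mathbb EX$ in $\mathcal H$ within $\Delta'=\Delta/C$.

We use the median device of [15]. By Chebyshev's inequality, an average of $C\Delta^{-2}$ copies of $X$ is within $\Delta'/3$ of the mean with probability at least $3/4$. Form $\lceil8\log(1/\delta)\rceil$ independent averages. By Hoeffding's inequality, with probability at least $1-\delta$, more than half are this accurate. Select any average that is within $2\Delta'/3$ of more than half of them. On this event such an average exists, and every such average is within $\Delta'$ of the mean. ∎

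**Proof of Theorem 3.2.** Suppose that the estimates are accurate. Then $J-\widehat J$ is $\epsilon/4$-Lipschitz on the ball. The maximum in (2) is nonnegative, so
$$J(\theta^+)-J(\theta)\ge\tfrac\epsilon4\|\theta^+-\theta\|_2 .$$
At an interior maximizer, $\|\nabla\widehat J\|_2\le\epsilon/2$, and hence $\|\nabla J\|_2\le3\epsilon/4$. Every other update gains at least $\epsilon\rho/4$. There are thus at most $n=1+4V/(\epsilon\rho)$ batches. Apply Lemma 3.1 with $\delta=0.1/n$. ∎

**Proof of Theorem 3.3.** Use (1) with $k=1$, and consider a successful monotone learner with budget $N\le\epsilon^{-3}$. We include $\theta_{\rm out}$ in its sequence of parameters. Put $D=16\sqrt{\log(1/\epsilon)}$, $T=1/(8\epsilon)$, and
$$r(x)=\tfrac12+2\epsilon\max\{-T,\min\{x,T\}\}.$$
Then $J$ is strictly increasing, and $J'>\epsilon$ on $[0,T-1]$. With probability at least $0.9$, the sequence therefore ends above $T-1$.

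The interval $(0,T-1)$ contains at least $T/(6D)$ disjoint windows of the form $[c,c+4D]$. By averaging and Markov's inequality, one of them receives more than $n=60DN/T$ trajectories with probability at most $0.1$. Fix this window.

*The learner enters the window.* Let $E_1$ be the event that the first parameter that is at least $c$ exceeds $c+2D$. Consider $r_1(x)=r(x)\mathbf 1\{x\le c+D\}$. Its return is at least $1/8$ at $0$ and at most $e^{-D^2/2}$ beyond $c+2D$. So $E_1$ violates monotonicity under $r_1$, and $\mathbb P_{r_1}(E_1)\le0.1$. Until a parameter reaches $c$, the runs under $r$ and $r_1$ can be coupled to agree except with probability $Ne^{-D^2/2}$. Hence $\mathbb P_r(E_1)\le0.11$.

*The learner stays there for long.* Stop the run when it selects a parameter above $c+4D$, or when it is about to exceed $n$ trajectories in the window. Let $E_2$ be the event that it stops for the first reason, having visited $[c,c+2D]$. Then
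$$\mathbb P_r(E_2)\ge0.9-0.11-0.1=0.69.$$

Consider $r_2(x)=r(\min\{x,2c+4D-x\})$. Its return is a strictly decreasing function of $|\theta-c-2D|$. So $E_2$ violates monotonicity under $r_2$, and $\mathbb P_{r_2}(E_2)\le0.1$.

Finally, $|r(x)-r_2(x)|\le4\epsilon(x-c-2D)_+$. By (3), the divergence between the stopped runs is at most $Cn\epsilon^2D^2+CNe^{-D^2/2}$. Pinsker's inequality forces $n\ge1/(C\epsilon^2D^2)$, that is, $N\ge1/(C\epsilon^3D^3)$. ∎

## B Policies with Few Parameters

**Proof of Lemma 4.1.** We use induction on $j$. The case $j=0$ follows from the accuracy of the estimates. For $j\ge1$, we rely on three facts:

- $G\le F$ and $G(x)=F(x)$;
- if $z\notin B$ and $G(z)\ge G(x)$, then $F(z)\ge F(x)+2^j\eta$;
- a $(j+1)\eta$-local maximum of $G$ is a $(j+2)\eta$-local maximum of $F$.

Step 1 gives $G(x_1)\ge\max\{G(x),h-3\Delta\}$ and $h+\Delta\ge G(x)$. Every sampled cell has $G\le h+\Delta$. By the hypothesis on the sample, at most $\lceil\sqrt{|B|}\rceil$ cells of $B$ have $G>h+\Delta$.

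The outputs of Step 2 are correct by induction and the three facts. A gain returned there is within $2^j+2^j$ of $x$.

If we reach Step 3, then $G(y)\ge G(x_1)+8\Delta\ge h+5\Delta$, so $y$ is accepted. Every accepted cell has $G>h+\Delta\ge G(x)$. The first accepted cell outside $B$ is therefore a valid gain. The search makes $O(\sqrt{|B|})$ estimates.

If we reach Step 4, every neighbor of $A$ outside $A$ was rejected, so it has $G\le h+3\Delta$. Moreover,
$$G(z^*)\ge\max_AG-2\Delta\ge h+3\Delta .$$
A gain of $8\Delta$ within $A$ is impossible. The recursive call therefore stops, at some $z\in A$ with $G(z)\ge h+3\Delta$. No neighbor outside $A$ is higher than $z$. So $z$ is a $(j+1)\eta$-local maximum of $G$ itself, and it is a valid stop.

It remains to count calls. A call returning a gain has one child, which also returns a gain. A call returning a stop has one child that stops and at most one that gains. The recursion is thus a single chain of stops, with at most one chain of gains attached to each. ∎

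**Proof of Theorem 4.2.** Let $\eta_*=\epsilon s/8$, $\eta=\epsilon/(C\log(1/\epsilon))$ and $j_*=\lceil\log_2(V/\eta)\rceil+1$. Choose $C$ so that $(j_*+2)\eta\le\eta_*$. Run $\mathrm{Climb}_{j_*}$ from a cell containing $\theta_0$.

Each function in the recursion is $F$ minus a known, possibly infinite, penalty. Lemma 3.1 therefore supplies all estimates. With $\delta=\epsilon^{m+3}$, a union bound shows that the hypotheses of Lemma 4.1 hold with probability at least $0.95$. The cost is then
$$\widetilde O\Big(\sum_{j\le j_*}2^{jm/2}4^{-j}\eta^{-2}\Big)=\widetilde O(\epsilon^{-\max\{2,m/2\}}),$$
and we abort if this budget is exceeded. A gain is impossible because $2^{j_*}\eta>V$. We obtain an $\eta_*$-local maximum $z$ with $F(z)\ge J(\theta_0)$.

Let $\mathcal U$ be the union of cell $z$ and its neighbors. It lies in a ball of radius $\rho$. Apply Lemma 3.1 there with accuracy $\eta_*$, and let $\bar\theta$ maximize $\widehat J$ on cell $z$. Then $\widehat J\le\widehat J(\bar\theta)+3\eta_*$ on $\mathcal U$.

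Return a maximizer of $\widehat J(\theta)-\frac\epsilon2\|\theta-\bar\theta\|_2$ over $\mathcal U$. It is interior, since $3\eta_*<\epsilon s/2$. Its true gradient therefore has norm at most $\epsilon/2+\eta_*\le\epsilon$. Its return is at least $F(z)-2\eta_*\ge J(\theta_0)-\epsilon$.

For the lower bound, compare $r=\frac12+4\epsilon\sin x$ with $r=\frac12+4\epsilon\cos x$ in (1). The gradients are $4e^{-1/2}\epsilon\cos\theta$ and $-4e^{-1/2}\epsilon\sin\theta$. They are never both at most $\epsilon$ in absolute value. By (3), distinguishing the two cases takes $\Omega(\epsilon^{-2})$ queries. ∎

## C Lower Bounds for General Learners

For a room with data $(a,b,c,w)$, define the *depth* of $(t,z)$ as $\min(w,t-a)-|z-c|$. The *side* of the room is the set of points with depth $0$ and $t\le b$. Depth varies by at most 4 on any cube $\mathcal C(y)$. We need two geometric facts.

**(G1)** *Tube points with $a+18\le t\le b+2$ have depth at least 8.* Indeed, at these times $|p(t)-c|\le\min\{0.3w,(t-a-20)_+/2\}$. Consequently, if $\mathcal C(y)$ meets both the tube and the side, its times lie in $[a-2,a+20]$, where $p\equiv c$.

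**(G2)** *The rooms of inner blocks lie at depth at least $0.6w$.* They start after time $a+3w$ and satisfy $|z-c|\le0.4w$. Rooms that are not nested are separated in time by at least 100. Consequently, $\mathcal C(y)$ meets the side of at most one room.

**Proof of Lemma 5.1.** Let $y=(t_0,z_0)$. For $c\in\mathbb R^d$, define $u(c)$ by
$$u_i(c)=\begin{cases}\operatorname{sign}(z_{0,i}-c_i)&\text{if }|z_{0,i}-c_i|\ge2,\\0&\text{otherwise.}\end{cases}$$
Suppose that $|z_0-c|\ge5$. Throughout $\mathcal C(y)$, the norm $|z-c|$ is then attained at a coordinate with $u_i\ne0$, and these coordinates keep their signs. When $c=p(t_0)$, the same holds for $|z-p(t)|$, because each coordinate of $z-p(t)$ differs from its value at $y$ by at most $3/2$.

*Case 1: $|z_0-p(t_0)|<5$ and $t_0<T-1$.* The part of $\mathcal C(y)$ with $t\ge-10$ lies in the tube, where the tube piece dominates all others. On the remaining part, $g=t-\|z\|_1$. Along $v=(1,0)$, the slope is at least $1/2$ and the only jump is upward.

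In the other cases, it suffices to check that each relevant piece has slope at least $1/4$ along $v$, and that motion along $v$ within $\mathcal C(y)$ never leaves its domain.

*Case 2: $|z_0|\ge5$ and $t_0<2$.* Here $p=0$ and there are no rooms. The direction $v=(0,-u(0))$ works for both $g_0$ and the tube.

*Case 3: $t_0\ge2$, and either $|z_0-p(t_0)|\ge5$ or $t_0>T+1$.* Take $v=(-\frac14,-u)$, with $u$ chosen as follows.

- If $\mathcal C(y)$ meets the side of a room with center $c$, take $u=u(c)$. Here $|z_0-c|\ge5$. Otherwise we would have $t_0\in[a-1,a+7]$ and $p(t_0)=c$, which is Case 1.
- If it meets no side but meets the tube, take $u=u(p(t_0))$.
- Otherwise take $u=0$.

For a room whose side is met, depth increases along $v$ and time decreases. Any other room intersects $\mathcal C(y)$ either in the empty set or in $\mathcal C(y)\cap\{t\le b\}$. So no room is left, and each room piece has slope $1/4$.

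If the tube is met, then $u=u(p(t_0))$ by (G1). Hence $|z-p(t)|$ decreases at rate at least $7/8$. The tube is not left, and its piece has slope at least $5/8$.

Finally, $g_0$ has slope at least $1/4$ if $u=0$ or $u=u(0)$. In all other situations, $\mathcal C(y)$ meets an inner room, or it meets the tube with $t_0>30$. By (G1) and (G2), it then lies inside the level-$K$ room, whose piece dominates $g_0$.

The only points not covered have $|t_0-T|\le1$ and $|z_0-p(T)|<5$. ∎

**Proof of Lemma 5.2.** Fix $x=(t,z)$. Let $B_1,\dots,B_K$ be the blocks containing the cut $\kappa$, with time intervals $[a_i,b_i]$. We have $I_\kappa(x)=0$ unless $a_1+20<t\le b_K$. In that case, let $i$ be the least index with $t\le b_i$.

If $g(x)\ne g_\kappa(x)$, then $x$ lies in the tube or in a deleted room. By (G1) and (G2), it also lies in the room of $B_i$, which is retained. Thus
$$0\le g(x)-g_\kappa(x)\le(t+10)-(2a_i-t)\le3L_i.\tag{4}$$
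All probabilities below are conditional on $\mathcal F_\kappa$.

*The case $i=1$.* Write $t=a_1+20+\tau$, with $0<\tau\le5w_1$. Then $p(t)$ is uniform on a cube of side at least $\tau/10$, and no deleted room is present. By the middle expression in (4),
$$I_\kappa(x)\le(2\tau+50)^2\min\{1,(200/\tau)^d\}\le C .$$
For a given $x$, at most one cut is in this case.

*The case $i\ge2$, early times.* Suppose that $t$ precedes the midpoint of the first move after $B_{i-1}$. No deleted room is present at such times. Let $U$ be the displacement drawn in the last stage of $B_{i-1}$. By the definition of a cut, $U$ is independent of $\mathcal F_\kappa$.

Given all other draws, $p(t)$ is a constant plus $\beta U$, with $\beta\ge1/2$. The tube therefore contains $x$ with probability at most $(80/w_{i-1})^d$. For a given $x$, all cuts in this case lie in the last level-$(i-1)$ block that ends before $t$. There are at most $q_{i-1}$ of them.

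*The case $i\ge2$, later times.* Now $p(t)$ has coefficient at least $1/2$ on the displacement of a later stage of $B_i$. The tube contains $x$ with probability at most $(80/w_i)^d$.

Any deleted room containing $x$ lies within the level-$(i-1)$ room of the stage of $B_i$ that contains $t$. For that room to contain $x$, the displacement $U$ must fall in a given cube of side $2w_{i-1}$. Independently, the waiting time $W$ must fall in a given interval of length $L_{i-1}$. This has probability at most
$$(4w_{i-1}/w_i)^d\,L_{i-1}/w_i .$$
All cuts in this case lie in the level-$i$ block containing $t$, so there are at most $q_i$ of them.

Multiplying these probabilities by $9L_i^2$ and summing over cuts and levels proves the lemma. ∎

**Proof of Theorem 5.3.** We use (1), with $(d,k)=(4,5)$, $(12,13)$ and $(12,25)$ for the three parts. Set
$$D=16\sqrt{\log(1/\epsilon)},\qquad\lambda=9\sqrt k\,D\epsilon,\qquad P=\frac1{104\lambda},\qquad L=\frac P{100(d+1)}.$$
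The landscape parameters will be chosen in Step 4 so that $L_K\le L$. Then $g-g_0$ vanishes outside $\{\|x\|_\infty\le2L\}$, and it lies between $0$ and $4(d+1)L=P/25$. The same holds for each $g_\kappa-g_0$.

*Step 1: a bounded landscape.* For parts 1 and 2, let $\Psi=\max\{g,-P\}$ and $y(x)=x$.

For part 3, we tile space with copies of the landscape, an idea used in two dimensions in [11]. Start from
$$\Psi_0(x)=-\sum_{i=1}^{25}\operatorname{dist}(x_i,2P\mathbb Z).$$
At each vertex $\nu\in P\mathbb Z^{25}$, select 13 coordinates in which $\nu/P$ has the same parity. For $x$ whose nearest vertex is $\nu$, split $x-\nu$ into the selected coordinates $y(x)$ and the other coordinates $x'$. Put
$$\Psi(x)=\Psi_0(x)\pm\chi(x')\,(g-g_0)(y(x)),\qquad\chi(x')=\min\{1,(2-8\|x'\|_\infty/P)_+\},$$
with the plus sign for even parity. The added terms are supported within distance $P/4$ of their vertices.

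If $\|x'\|_\infty>P/8-1$, moving the largest coordinate of $x'$ in the direction that increases $\Psi_0$ gives slope at least $1-8/25$. Otherwise, on $\mathcal C(x)$, the function $\Psi$ equals $\pm g(y)$ plus a function of $x'$. Reversing $v$ shows that $-g$ is ascending wherever $g$ is. By Lemma 5.1, $\Psi$ is therefore ascending at $x$ unless
$$\|y(x)-(T,p(T))\|_\infty<5.\tag{5}$$

In all parts, $|\Psi|\le26P$. We may thus take
$$r(x)=\tfrac12+\lambda\Psi(x/D)\in[\tfrac14,\tfrac34].$$
Define $r_\kappa$ from $g_\kappa$ in the same way. Then
$$|r(Dx)-r_\kappa(Dx)|\le\lambda\,|g-g_\kappa|(y(x)).\tag{6}$$

*Step 2: success reveals $p(T)$.* Let $\varphi$ be the density of $\mathcal N(0,D^{-2}I_k)$, so that
$$J(Dx)=\tfrac12+\lambda(\Psi*\varphi)(x).$$
Let $\zeta$ be a fixed smooth cutoff with values in $[0,1]$. It equals 1 on $[-\frac14,\frac14]^k$ and vanishes outside $[-\frac12,\frac12]^k$. Suppose that $\Psi$ is ascending at $x$ along $v$. Splitting $\varphi=\zeta\varphi+(1-\zeta)\varphi$ gives
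$$\partial_v(\Psi*\varphi)(x)\ge\frac14\int\zeta\varphi-\|\Psi\|_\infty\int\big|\partial_v((1-\zeta)\varphi)\big|\ge\frac18 .$$
Here we used $\int\zeta\varphi\to1$, $\|\Psi\|_\infty\le1/\epsilon$, and the Gaussian tail bound $CDe^{-D^2/64}=CD\epsilon^4$ for the last integral. Consequently,
$$\|\nabla J(Dx)\|_2\ge\frac{\lambda}{8\sqrt k\,D}>\epsilon .$$
In part 3, every successful output $Dx$ therefore satisfies (5).

In parts 1 and 2, the same conclusion holds when $\|x\|_1\le P-k$, since then $\Psi=g$ on $\mathcal C(x)$. At all other points, $\Psi\le-P+2k$ on $\mathcal C(x)$, so $(\Psi*\varphi)(x)\le-P/2$. On the other hand, $(\Psi*\varphi)(0)\ge-k$. The return at these points is thus below $J(0)$ by at least the constant $\lambda P/4$, and they are not $\epsilon$-solutions.

*Step 3: the number of queries.* Let a learner succeed with probability at least $0.9$ using $N$ queries $Dx_1,\dots,Dx_N$, and draw the path at random. Put
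$$S_\kappa=\sum_{n}I_\kappa(y(x_n)).$$
Lemma 5.2 gives $\sum_\kappa S_\kappa\le CN\Lambda$ surely. Some fixed cut $\kappa$ therefore has $\mathbb ES_\kappa\le CN\Lambda/q_K$.

Modify the run by aborting before any query that would take $S_\kappa$ above $\bar S=10CN\Lambda/q_K$. This rule uses only $\mathcal F_\kappa$ and the queries. By Markov's inequality, the modified run returns a point satisfying (5) with probability at least $0.8$.

Let $\mathbb P$ be the joint law of the draws defining the path and the modified run. Let $\mathbb P_\kappa$ be the corresponding law when queries are answered from $r_\kappa$. Under $\mathbb P_\kappa$, given $\mathcal F_\kappa$, the run is independent of all later draws of the path. This has two consequences.

First, $p(T)$ contains the last level-$K$ displacement as an independent summand. So (5) has $\mathbb P_\kappa$-probability at most $(20/w_K)^d\le0.1$.

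Second, we may integrate out the later draws at each query. The chain rule, (3) and (6) then give
$$\mathrm{KL}(\mathbb P_\kappa\|\mathbb P)\le\tfrac{16}3\lambda^2\,\mathbb E_\kappa S_\kappa\le\tfrac{16}3\lambda^2\bar S .$$
The total variation distance is at least $0.7$, so Pinsker's inequality yields
$$N\ge\frac{q_K}{C\lambda^2\Lambda}.\tag{7}$$

*Step 4: choice of scales.* Note that $\lambda=\widetilde\Theta(\epsilon)$ and $L=\widetilde\Theta(1/\epsilon)$.

For $d=4$, take
$$K=2,\qquad w_1=L^{1/2},\qquad w_2=L^{11/12},\qquad n_2=\lfloor L^{1/12}/7\rfloor .$$
Then $L_1\le6w_1\le w_2$ and $L_2\le L$. Moreover,
$$\Lambda\le2+L^{-19/12}\big(1+6L^{19/12}\big)\le9 .$$
Now (7) gives $N=\widetilde\Omega(\epsilon^{-25/12})$, which proves part 1.

For $d=12$, take $w_K=\sqrt L$ and $w_{i-1}=\sqrt{w_i}$, with $K$ chosen so that $w_1\in[100,10^4)$. Thus $K=O(\log\log L)$. Let $n_i=\lfloor w_i/7\rfloor$ for $i\ge2$. By induction, $q_i\le L_i\le w_i^2$, so $L_K\le L$.

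Writing $w=w_{i-1}$, the $i$-th term of $\Lambda$ is at most
$$w^8\big[w^{-10}+w^{-20}(1+w^{12})\big]\le3 .$$
Hence $\Lambda\le3K$. Since $n_i-1\ge w_i/10$, we also have
$$q_K\ge10^{-K}w_2\cdots w_K=10^{-K}L/w_2=\widetilde\Omega(L).$$
Now (7) gives $N=\widetilde\Omega(\epsilon^{-3})$, which proves parts 2 and 3. ∎
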